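# Identification and root-$n$ estimation of an ARCH($p$) model under additive outliers of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary ARCH($p$) process with finite variance and unknown centred innovation law is observed through independent additive i.i.d. noise, also of unknown law. If the squared innovation is not constant, the coefficients are identifiable whatever the noise. So is the innovation law, unless all coefficients vanish. For innovations with a bounded density and slightly more than two moments, we construct an estimator that is consistent uniformly over all outlier laws and all contamination levels $\gamma\le\gamma_0$, for any $\gamma_0<1$. If moreover all coefficients are positive and a Kesten-type moment condition holds, its rate is $n^{-1/2}$ for every noise law. This rate is uniform over all outlier laws when $\gamma_0<1/2$.

## 1. Introduction

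Heteroscedastic models are fitted to data in which a large value may be either a real shock or a recording error. We study the effect of such errors on Engle's model [1].

**Definition 1.** The ARCH($p$) process with coefficients $\mathbf a=(a_1,\dots,a_p)$, $a_i\ge0$, is the stationary solution of
$$y_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=1+Q(\mathbf Y_{t-1}),\qquad Q(Y)=\sum_i a_iY_i^2 .$$
Here $\mathbf Y_t=(y_t,\dots,y_{t-p+1})$, and the $\varepsilon_t$ are i.i.d. with unknown law $G$.

Every pair $(\mathbf a,G)$ in this paper satisfies

**Condition 1.1.** $E\varepsilon_1=0$, $E\varepsilon_1^2<\infty$, $\|\mathbf a\|_1E\varepsilon_1^2<1$, and $\varepsilon_1^2$ is not a.s. constant.

**Definition 2.** The observations are $x_t=y_t+\eta_t$, where the $\eta_t$ are i.i.d., independent of $\{y_t\}$, with unknown law $\nu$ and characteristic function $\psi$. The case $\nu=(1-\gamma)\delta_0+\gamma\mu$ is the scheme of gross outliers with level $\gamma$ and outlier law $\mu$.

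Sorokin [2, Theorem 2.1] considered minimum distance and GM estimators in the outlier scheme. Under regularity and identifiability conditions, he showed that any prescribed accuracy is attained, uniformly in $\mu$, once $\gamma$ is small enough. Influence functionals [3] and robust ARCH estimators [4] likewise serve to measure or limit the bias that outliers cause. We ask whether there need be any bias. Can $\mathbf a$ be recovered at a fixed level $\gamma$, and at the usual rate, when both $G$ and $\mu$ are unknown?

Existing methods do not answer this question. Likelihood methods for latent ARCH processes [5, 6] use parametric laws. Instrumental variables [7] recover persistence parameters, but need moments of the noise.

The closest work is that of Gassiat, Le Corff and Lehéricy [8, 9], following Gassiat and Rousseau [10]. They identify a dependent signal under arbitrary unknown noise, provided the signal has an entire Laplace transform of restricted growth. The rates in [9] are logarithmic. An ARCH process with $\mathbf a\ne0$ and unbounded innovations has only finitely many moments, so this theory does not apply to it.

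Put $d=2p+1$. Let $f$ be the characteristic function of $(y_1,\dots,y_d)$, let $f_1$ be that of $y_1$, and set $f^\otimes(\mathbf u)=\prod_jf_1(u_j)$. Near the origin, noise does not change the ratio $f/f^\otimes$.

**Convention 1.** A tilde marks the objects of a second model, called the competitor. We put
$$D=\tilde f f^\otimes-f\tilde f^\otimes,\qquad \omega(du)=\delta_0(du)+\frac{I\{|u|\le1\}\,du}{|u|\log^2(2/|u|)}.$$
The measure $\omega$ is finite and dominates a multiple of Lebesgue measure on $[-1,1]$. For a function of $j$ variables, $|\cdot|_\delta$ is the norm in $L^2([-\delta,\delta]^j,\omega^{\otimes j})$. Because of the atom, setting some variables to zero does not increase this norm. We write $Gk=\int k\,dG$, $\langle y\rangle=(1+|y|^2)^{1/2}$, and
$$\rho_A(\tilde G,G)=\sup\{|\tilde Gk-Gk|:\ |k^{(j)}(x)|\le\langle x\rangle^{-j-1},\ 0\le j\le A\}.$$

There are two main results. Theorem 3.1 says that $D=0$ near the origin forces $\tilde{\mathbf a}=\mathbf a$, and also $\tilde G=G$ if $\mathbf a\neq0$. Theorem 3.2 says that, under Conditions 2.1 and 2.2 below and for competitors in a compact class, this inverse problem is Lipschitz stable:
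$$\|\tilde{\mathbf a}-\mathbf a\|+\rho_A(\tilde G,G)\le C|D|_\delta .$$
Heavy tails take the place of analytic continuation. A large volatility magnifies the next innovation, so all frequencies of $G$ appear among the low frequencies of the data.

Section 2 constructs the estimator and derives its properties from these two theorems. Section 3 proves them.

## 2. Robustness of a minimum distance estimator

We need the following conditions.

**Condition 2.1.** $G$ has a bounded density, and $E\varepsilon_1^2\log(e+|\varepsilon_1|)<\infty$.

**Condition 2.2.** All $a_i$ are positive, and $1<E(a_j\varepsilon_1^2)^{r/2}<\infty$ for some $j$ and some $r>2$.

For Gaussian, Laplace and Student innovations, both hold for every positive $\mathbf a$ allowed by Condition 1.1.

### 2.1. Construction of the estimator

For an integer $B\ge2$, let $\mathcal K_B$ be the set of pairs for which the density and the moment in Condition 2.1 are at most $B$, and $\|\mathbf a\|_1E\varepsilon_1^2\le1-1/B$. From $x_1,\dots,x_{n+d-1}$ form
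$$\Phi_n(\mathbf u)=\frac1n\sum_{t=0}^{n-1}e^{i\sum_ju_jx_{t+j}},\qquad \Phi_n^\otimes(\mathbf u)=\prod_j\Phi_n(u_j,0,\dots,0).$$

**Definition 3.** The triple $(\hat{\mathbf a}_n,\hat G_n,\hat B_n)$ minimises, to within $1$, the quantity
$$n^{1/2}\,|\tilde f\Phi_n^\otimes-\Phi_n\tilde f^\otimes|_1+\tilde B$$
over all $\tilde B$ and all $(\tilde{\mathbf a},\tilde G)\in\mathcal K_{\tilde B}$.

A measurable choice is obtained by using countable dense subsets. The contrast is that of [9, 10], with $\omega$ in place of Lebesgue measure. Its population version is $M=|D\prod_j\psi(u_j)|_1$.

**Lemma 2.1.** The set $\mathcal K_B$ is compact for the weak topology on $G$, and $f\in C([-1,1]^d)$ depends continuously on the pair. If $(\mathbf a,G)\in\mathcal K_B$, then for all $n$ and $\nu$
$$E\big[\hat B_n+n^{1/2}M(\hat{\mathbf a}_n,\hat G_n)\big]\le C(B,p).$$

**Proof.** On $\mathcal K_B$ the squared innovations are uniformly integrable and the variances are bounded below. Hence $\mathbf a$ is bounded, and compactness follows.

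Let $y^0_t$ be the recursion started from $\mathbf Y_0=0$ with the same innovations. Then
$$E(y_t-y_t^0)^2\le E\big[y_t^2-(y_t^0)^2\big]\le B^2(1-1/B)^{t/p}.$$
So $f$ is a uniform limit of continuous functions of the pair. Also, the covariances of the summands of $\Phi_n$ decay geometrically, uniformly in $\nu$ and $\mathbf u\in[-1,1]^d$. Thus $\operatorname{Var}\Phi_n(\mathbf u)\le C/n$.

It follows that the empirical contrast differs from $M$, for all competitors at once, by at most a variable of mean $Cn^{-1/2}$. It remains to compare the minimiser with $(\mathbf a,G,B)$, at which $M=0$. $\Box$

### 2.2. Consistency and rate of convergence

**Theorem 2.1.** Let $\mathcal N$ be a family of noise laws with $\inf_{\mathcal N}P(|\eta_1-\eta_2|\le1)>0$. Then for all $B$ and $\epsilon>0$
$$\sup_{(\mathbf a,G)\in\mathcal K_B}\ \sup_{\nu\in\mathcal N}P(\|\hat{\mathbf a}_n-\mathbf a\|>\epsilon)\to0 .$$
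This covers any single noise law, and the family of all outlier schemes with $\gamma\le\gamma_0<1$.

In particular, the influence functional of $\hat{\mathbf a}_n$ is identically zero.

**Proof.** By Lemma 2.1 it suffices to show the following. If true pairs and competitors vary in some $\mathcal K_{B'}$, $\nu$ varies in $\mathcal N$, and $M\to0$, then $\tilde{\mathbf a}-\mathbf a\to0$.

Pass to a subsequence along which both pairs converge and the laws of $\eta_1-\eta_2$ converge vaguely. The vague limit is a nonzero measure. Its Fourier transform $\Psi$ is continuous and positive at $0$, and it is the weak-$*$ limit of $|\psi|^2$ in $L^\infty$. Tensor products also converge weak-$*$. So the limiting pairs satisfy
$$\int_{[-1,1]^d}|D|^2\prod_j\Psi(u_j)\,d\mathbf u=0 .$$
Hence $D=0$ near the origin, and Theorem 3.1 applies. $\Box$

**Theorem 2.2.** Let $(\mathbf a,G)$ satisfy Conditions 2.1 and 2.2. Suppose that $\inf_{\mathcal N}\inf_{|u|\le\delta}|\psi(u)|>0$ for some $\delta>0$. Then there is an integer $A=A(\mathbf a,G)$ such that, uniformly in $\nu\in\mathcal N$,
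$$\|\hat{\mathbf a}_n-\mathbf a\|+\rho_A(\hat G_n,G)=O_p(n^{-1/2}),\qquad \sup_x|\hat G_n(x)-G(x)|=O_p\big(n^{-1/(4A+4)}\big).$$
This covers any single noise law, and the family of all outlier schemes with $\gamma\le\gamma_0<1/2$.

**Proof.** We have $|D|_\delta\le CM$, so the first assertion follows from Lemma 2.1 and Theorem 3.2.

For the second, approximate indicators of subintervals of $[-T,T]$ from above and below at scale $1/T$. This gives $\sup|\hat G_n-G|\le C(T^{2A+1}\rho_A+T^{-1})$, and we optimise in $T$.

Finally, $|\psi|\ge1-2\gamma$ in the outlier scheme. $\Box$

Thus $G$ is estimated at a polynomial rate even if the unknown noise is Gaussian, or has a compactly supported characteristic function.

## 3. Main results

**Convention 2.** We regard the $y_t$ as coordinates on path space, and put $\Delta h=\tilde Eh-Eh$. We write $h(y)=\int\check h(\mathbf u)e^{i\mathbf u\cdot y}d\mathbf u$, and call the support of $\check h$ the spectrum of $h$.

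Given a small $\delta>0$, take $\zeta_0\in C_c^\infty(-\delta,\delta)$ equal to $1$ near $0$. Let $S$ be the convolution operator with multiplier $\zeta(\mathbf u)=\prod\zeta_0(u_i)$, in any number of variables. Its kernel has mass one and vanishing higher moments. Let $V$ be a function on $\mathbb R$ such that $\check V$ is a smooth even probability density supported in $[-\delta/2,\delta/2]$. Finally, put $q(w)=P(\sigma_1\ge w)$, so that $q(w)\le Cw^{-2}$.

### 3.1. Identifiability

**Lemma 3.1.** Suppose $1<E(a_j\varepsilon_1^2)^{r/2}\le\infty$ for some $j$ and $r>2$. Then there are $\kappa\in(2,r)$ and $c>0$ such that
$$q(\Lambda w)\ge c\Lambda^{-\kappa}q(w)\qquad(w>0,\ \Lambda\ge1).$$
In particular, $q(\Lambda)\ge c\Lambda^{-\kappa}$.

**Proof.** We use Cramér's change of measure. We have $\sigma_{1+nj}\ge\sigma_1e^{X_n}$, where $X_n=\sum_{l=0}^{n-1}\log(\sqrt{a_j}|\varepsilon_{1+lj}|)$ is independent of $\sigma_1$.

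For large $K$, the convex function $t\mapsto E[(a_j\varepsilon_1^2)^{t/2};K^{-1}\le|\varepsilon_1|\le K]$ is below $1$ at $t=2$ and above $1$ at $t=r$. So it equals $1$ at some $\kappa_1\in(2,r)$, with derivative $v>0$. The law of large numbers under the tilted measure gives, for fixed $\epsilon>0$ and large $n$,
$$P(X_n\ge(1-\epsilon)vn)\ge\tfrac12e^{-\kappa_1(1+\epsilon)vn}.$$
Take $n=\lceil\log\Lambda/((1-\epsilon)v)\rceil$, with $\epsilon$ so small that $\kappa=\kappa_1(1+\epsilon)/(1-\epsilon)<r$. Bounded $\Lambda$ are covered by monotonicity. $\Box$

Put $z_t=y_t^2-Ey_0^2$ and $\mathbf Z_t=(z_t,\dots,z_{t-p+1})$. For a small vector $\mathbf u$ indexed by finitely many times, let
$$E_{\mathbf u}X=E\big[Xe^{i\sum u_jy_j}\big]\big/Ee^{i\sum u_jy_j}.$$

**Lemma 3.2.** Let $\mathbf c\in\mathbb R^p$. If $\mathbf c\cdot E_{\mathbf u}\mathbf Z_0=0$ for all small $\mathbf u=(u_{1-p},\dots,u_0)$, then $\mathbf c=0$.

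**Proof.** We have $E[(\mathbf c\cdot\mathbf Z_0)h(\mathbf Y_0)]=0$ for every Schwartz function $h$ with small spectrum. Multiplication by a polynomial does not enlarge the spectrum. So for large $L$ we may take $h=(\mathbf c\cdot\mathbf Z_0)\prod_{i=0}^{p-1}V^2(y_{-i}/L)$.

Letting $L\to\infty$ gives $\mathbf c\cdot\mathbf Z_0=0$ a.s. If $\mathbf c\ne0$, the latest $\varepsilon_t^2$ in this relation is a function of the past, hence constant. This contradicts Condition 1.1. $\Box$

**Theorem 3.1.** Let two pairs satisfy Condition 1.1, and let $D=0$ near the origin. Then $\tilde{\mathbf a}=\mathbf a$. If $\mathbf a\ne0$, then also $\tilde G=G$.

In particular this holds if the two models, with any two noise laws, give the same law of $(x_1,\dots,x_{2p+1})$.

**Proof for the coefficients.** We may assume that the two vectors are not both zero. After decreasing $p$ and exchanging the models if necessary, $a_p>0$. Put $\mathbf b=\mathbf aE\varepsilon_1^2$, and let $\mathbf B$ be the companion matrix with first row $\mathbf b$. It is invertible.

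Let $\mathbf u$ be indexed by times $\le0$, and let $t\ge1$. Since $E_{\mathbf u}y_t=0$,
$$E_{\mathbf u}z_t=-\partial_{u_t}^2\log(f/f^\otimes)\big|_{u_t=0}.$$
This quantity is therefore common to the two models whenever the times involved fit into a window of length $d$. Moreover,
$$E_{\mathbf u}\mathbf Z_p=\mathbf B^pE_{\mathbf u}\mathbf Z_0,\qquad E_{\mathbf u}z_{p+1}=\mathbf b\cdot E_{\mathbf u}\mathbf Z_p .$$
With $\mathbf u=(u_{1-p},\dots,u_0)$ we obtain $(\mathbf b-\tilde{\mathbf b})\cdot\mathbf B^pE_{\mathbf u}\mathbf Z_0=0$. Lemma 3.2 gives $\tilde{\mathbf b}=\mathbf b$.

Now take $\mathbf u=(\mathbf u',u_0)$ with $\mathbf u'=(u_{-p},\dots,u_{-1})$. Inverting $\mathbf B^p$ shows that $E_{\mathbf u}z_0$ is also common to the two models. Near the origin $\tilde f=f\prod\rho(u_j)$, where $\rho=\tilde f_1/f_1$. Hence
$$2\rho'(u_0)\,\partial_{u_0}\log f(\mathbf u',u_0)+\rho''(u_0)=(Ey_0^2-\tilde Ey_0^2)\,\rho(u_0).$$
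Subtracting the same equation at $\mathbf u'=0$ gives
$$\rho'(u_0)\{\partial_{u_0}\log f(\mathbf u',u_0)-\partial_{u_0}\log f(0,u_0)\}=0 .$$
The brace equals $-u_0\,\mathbf b\cdot E_{\mathbf u'}\mathbf Z_{-1}+o(u_0)$. By Lemma 3.2, the coefficient of $u_0$ is nonzero for some small $\mathbf u'$. So $\rho=1$ and $\tilde f=f$ near the origin. Then $E\varepsilon_1^2=(1-\|\mathbf b\|_1)Ey_0^2$ is common to the two models, and $\tilde{\mathbf a}=\mathbf a$.

**Proof for the innovation law.** Take $\delta$ so small that $\tilde f=f$ on $[-\delta,\delta]^d$. Then $\Delta Sh=0$ for every bounded $h$ of $d$ or fewer consecutive coordinates.

Suppose first that one of the laws, say $G$, has unbounded support. Then Lemma 3.1 applies. Let $k\in C_c^\infty$, and let $\chi\ge0$ be smooth, zero on $[0,1/2]$ and one on $[1,\infty)$. Put
$$h=\chi(\sigma_1/L)\{k(y_1/\sigma_1)-\tilde Gk\}.$$
Its derivatives of order $l$ are $O(L^{-l})$, so $\sup|h-Sh|=O(L^{-l})$ for every $l$. Since $\tilde Eh=0$,
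$$cL^{-\kappa}|\tilde Gk-Gk|\le|\Delta h|=O(L^{-l}).$$
Therefore $\tilde G=G$.

Suppose now that both laws have bounded support. Put $W=\prod_{i=0}^{p-1}V^2(y_{-i}/L)$ with $L$ large. The quantities $E[Wy_1^j]=E\varepsilon_1^j\,E[W\sigma_1^j]$ are common to the two models. For even $j$, so is $E[W\sigma_1^j]>0$, since $\sigma_1^j$ is a polynomial. Hence the laws of $|\varepsilon_1|$ agree, and so do the laws of the process $\{|y_t|\}$. As $V$ is even, $E[W\sigma_1^j]$ is then common for odd $j$ too. All moments of $G$ and $\tilde G$ therefore agree. $\Box$

### 3.2. The Lipschitz estimate

In this subsection $(\mathbf a,G)$ satisfies Conditions 2.1 and 2.2. We take $\delta\le1/4$ so small that $\operatorname{Re}f\ge1/2$ on $[-4\delta,4\delta]^d$.

We consider a sequence of competitors in $\mathcal K_B$ that converges to $(\mathbf a,G)$, and omit its index. Constants do not depend on the index, and $o(\cdot)$ refers to this sequence.

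Rescaling the competitor's innovation, without changing its process, we write
$$\tilde\sigma_t^2=\tilde a_0+\tilde Q(\mathbf Y_{t-1}),\qquad \|\tilde{\mathbf a}\|_1=\|\mathbf a\|_1,\qquad\tilde a_0\to1. \tag{1}$$
We may assume that $\tilde a_0\in[1/2,2]$ and $\tilde a_i\ge\underline a:=\frac12\min_ja_j$ for $i\ge1$. Put $\mathcal E=|\tilde a_0-1|+\|\tilde{\mathbf a}-\mathbf a\|$. Then $|\log(\tilde\sigma_t/\sigma_t)|\le C\mathcal E$.

With $\kappa$ from Lemma 3.1, set
$$\tau=\tfrac12\min(1,r-\kappa),\quad m=\lceil2d+2\kappa+2\rceil,\quad A=m+\lceil r\rceil+6,\quad\theta=(1-1/B)^{1/(2p)}.$$
Let $R^2$ be the supremum, over the sequence, of $\int\max(1,(\underline ax^2)^{-\beta})\,\tilde G(dx)$. The densities are uniformly bounded, so $R\to1$ as $\beta\to0$. Fix $\beta\in(0,1/4)$ with $R\theta^\tau<1$.

Then fix $0<\beta_1<\min(\beta/4,\tau)$. For $p=1$ we also require $\beta_1<\theta_0$, where $\theta_0$ appears in (8) and depends only on the true model.

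We measure test functions by
$$\|h\|_{j,b}=\max_{|\alpha|\le j}\sup_y\ \langle y\rangle^b\prod_i\langle y_i\rangle^{\alpha_i}|\partial^\alpha h(y)|,\qquad\|h\|_j=\|h\|_{j,\beta},\qquad[h]=\|h\|_A+\|\nabla h\|_A .$$
Fix $\phi\in C_c^\infty(-\pi,\pi)$ equal to $1$ on $[-2,2]$, and put $e_\xi(z)=\phi(z)e^{i\xi z}$ for $\xi\in\mathbb Z$.

**Lemma 3.3.** Let $0<b<1$, and let $h$ depend on at most $d$ consecutive coordinates.

(i) $|\check h(\mathbf u)|\le C\|h\|_{2d,b}\prod_i|u_i|^{b/d-1}$, and $|\Delta Sh|\le C\|h\|_{2d,b}\,|\tilde f-f|_\delta$.

(ii) $[h-Sh]\le C_l\|\nabla^lh\|_A$ for every $l\ge1$.

(iii) For $j\ge2$, a function of one variable has an expansion
$$k=\sum_{T=1,2,4,\dots}\ \sum_\xi c_{T,\xi}\,e_\xi(\cdot/T),\qquad|c_{T,\xi}|\le C\|k\|_{j,b}T^{-b}\langle\xi\rangle^{-j}.$$

**Proof.** (i) Use a dyadic partition of unity in each variable. The piece with $\langle y_i\rangle\asymp L_i$ has transform at most
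$$C\|h\|_{2d,b}\prod_iL_i^{1-b/d}(1+L_i|u_i|)^{-2}.$$
These bounds are summable in $L^1$, and their sum gives the first inequality. The second follows by the Cauchy–Schwarz inequality, since $|u|^{2b/d-1}\log^2(2/|u|)$ is integrable on $[-1,1]$.

(ii) Apply Taylor's formula under the convolution, to $h$ and to $\nabla h$. Use the vanishing moments and the bound $\|h(\cdot-z)\|_A\le C\langle z\rangle^{A+1}\|h\|_A$.

(iii) Rescale each dyadic piece of $k$ to $[-2,2]$, expand it in a Fourier series on $[-\pi,\pi]$, and multiply by $\phi$. $\Box$

Put $g_k(w)=\int k(wx)(\tilde G-G)(dx)$ and $w^*=\max(w,1/w)$. Define the finite quantities
$$\mathcal D=\sup_{[h]\le1}|\Delta h|,\qquad\mathcal G=\sup_{\xi,\ w>0}\frac{q(w)\,|g_{e_\xi}(w)|}{\langle\xi\rangle^m(w^*)^{\beta_1}},\qquad N_0=\mathcal E+|\tilde f-f|_\delta .$$
In $\mathcal D$, the function $h$ has between $p$ and $d$ consecutive coordinates as its arguments. Lemma 3.3(iii) and the monotonicity of $q$ give
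$$|g_k(w)|\le C\,\mathcal G\,\|k\|_{m+2,\beta/2}\,(w^*)^{\beta_1}/q(w). \tag{2}$$
For bounded $k$ and a bounded function $\chi$ of the coordinates up to time $0$, conditioning on the past gives
$$\Delta[\chi\,k(y_1/\tilde\sigma_1)]-\tilde Gk\cdot\Delta\chi=g_k(1)E\chi-E\big[\chi\{k(\varepsilon_1\sigma_1/\tilde\sigma_1)-k(\varepsilon_1)\}\big]. \tag{3}$$

The next lemma recovers the innovation law from low frequencies.

**Lemma 3.4.** For every $\epsilon>0$ we have $\mathcal G\le C_\epsilon N_0+\epsilon\mathcal D$.

**Proof.** Fix $w$ and $\xi$. For a large $\Lambda_0$, put
$$b=\frac{\beta_1}{2\kappa+2},\qquad\Lambda=\Lambda_0\langle\xi\rangle^2(w^*)^b,\qquad L=\Lambda\max(w,1).$$
Let $\chi\in[0,1]$ be a function of $\log\sigma_1$ with uniformly bounded derivatives. We take it equal to $1$ for $L\le\sigma_1\le L^\kappa$, and to $0$ outside $L/2\le\sigma_1\le2L^\kappa$. By Lemma 3.1,
$$E\chi\ge q(L)-CL^{-2\kappa}\ge q(L)/2\ge C^{-1}\Lambda^{-\kappa}q(w).$$

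Use (3) with $k=e_\xi(w\,\cdot)$. Its last term is at most $C\langle\xi\rangle\mathcal E\,E\chi$ in modulus.

Let $h$ be either of the two test functions on the left of (3). Each derivative in $\mathbf Y_0$ costs a factor $C\langle\xi\rangle/\sigma_1$, and each derivative in $y_1$ costs $C\langle\xi\rangle w/\sigma_1$. On the support of $h$, its arguments satisfy
$$\langle\mathbf Y_0\rangle\le C\sigma_1,\qquad\langle y_1\rangle\le C\sigma_1/w,\qquad\min(\sigma_1,\sigma_1/w)\ge\Lambda/2 .$$
Therefore, for $b'\in\{b,\beta\}$,
$$\|\nabla^lh\|_{j,b'}\le C_{j,l}\langle\xi\rangle^j(\langle\xi\rangle/\Lambda)^l(\Lambda w^*)^{(\kappa+1)b'}.$$

By Lemma 3.3(i), $|\Delta Sh|\le CN_0\langle\xi\rangle^{2d}\Lambda(w^*)^{\beta_1/2}$. Since $\langle\xi\rangle\le\Lambda^{1/2}$ and $w^*\le\Lambda^{1/b}$, Lemma 3.3(ii) with large $l$ gives $|\Delta(h-Sh)|\le C\Lambda^{-\kappa-1}\mathcal D$. Dividing (3) by $E\chi$, we get
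$$q(w)|g_{e_\xi}(w)|\le C\Lambda_0^{\kappa+1}N_0\langle\xi\rangle^m(w^*)^{\beta_1}+C\Lambda_0^{-1}\mathcal D,$$
with $C$ independent of $\Lambda_0$. $\Box$

In the opposite direction, we combine Lindeberg's replacement method with a contraction estimate of Doeblin–Fortet type. From now on $n$ denotes a number of steps.

**Lemma 3.5.** Let $s\in[1/2,2]$ and $\Gamma h=\tilde Eh(y)-Eh(sy)$. Let $n\ge d$ and $[h]\le1$, where the arguments of $h$ are the last $d'\in[p,d]$ of $y_1,\dots,y_n$. Put $h_n(Y)=\tilde E[h\mid\mathbf Y_0=Y]$. Then
$$\|h_n\|_A\le CR^n,\qquad\|\nabla h_n\|_A\le C(R\theta)^n, \tag{4}$$
$$\Gamma h=\Gamma h_n+\sum_{t=1}^nE\,g_{H_t}(\sigma_t)+O_n\big(|\tilde a_0-s^2|+\|\tilde{\mathbf a}-\mathbf a\|\big). \tag{5}$$
The functions $H_t$ depend on the coordinates before time $t$, and each is of one of two kinds:

- *regular*: $\|H_t\|_{A,\beta/2}\le C_n\langle y_{t-1}\rangle^{-\beta/2}$;
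- *exceptional*: $H_t$ is nonrandom and $\|H_t\|_{A,\beta/2}\le C_n$.

The second kind occurs only when $p=1$. Moreover,
$$E\big[\langle y_0\rangle^{-\beta/2}\sigma_1^{\beta_1}/q(\sigma_1)\big]<\infty. \tag{6}$$

**Proof.** As in [2], iteration of the competitor's recursion from $\mathbf Y_0=Y$ gives
$$y_t=\tilde\varepsilon_t\Big(M_t^0+\sum_iM_t^iY_i^2\Big)^{1/2}.$$
By induction, $M_t^i\le CM_t^0$ and $\tilde E\tilde\varepsilon_t^2M_t^i\le\theta^{2t}$ for $i\ge1$. The first inequality implies
$$|\partial^\alpha y_t|\le C|y_t|\prod_i\langle Y_i\rangle^{-\alpha_i},\qquad|\partial^\alpha\partial_jy_t|\le C|\tilde\varepsilon_t|(M_t^j)^{1/2}\prod_i\langle Y_i\rangle^{-\alpha_i}.$$
Also $\langle Y\rangle\le\Xi\langle y_n\rangle$, where $\Xi=\prod_{l=1}^n\max(1,(\underline a\tilde\varepsilon_l^2)^{-1/2})$ and $\tilde E\Xi^{2\beta}\le R^{2n}$. The chain rule and the Cauchy–Schwarz inequality give (4).

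For (5), consider the path that follows $sy$ up to time $t$ and the competitor's recursion afterwards, and telescope in $t$. Let $H_t(z)$ be the conditional expectation of $h$ given the earlier coordinates and the value $sz$ at time $t$. The $t$-th difference is
$$E\Big[\int H_t(\sigma_t'x)\tilde G(dx)-\int H_t(\sigma_tx)G(dx)\Big],\qquad(\sigma_t')^2=\tilde a_0/s^2+\tilde Q(\mathbf Y_{t-1}).$$
The same chain rule bounds $\langle z\rangle^j|H_t^{(j)}(z)|$, for $j\le A$, by $C$ times the conditional expectation of $\langle y\rangle^{-\beta}$. Here $y$ is the argument of $h$. In particular $zH_t'(z)$ is bounded. Replacing $\sigma_t'$ by $\sigma_t$ therefore gives (5).

Now let $\Xi$ include only the factors with $l>t$. We always have $\langle z\rangle\le C\Xi\langle y\rangle$. We also have $\langle y_{t-1}\rangle\le C\Xi\langle y\rangle$ in two cases: when time $t-1$ is an argument of $h$, and when $p\ge2$ and $t<n$, because $\tilde a_2\ge\underline a$. Taking the geometric mean of the two inequalities shows that $H_t$ is then regular. In the remaining case $p=1$ and all arguments of $h$ have times $\ge t$, so $H_t$ is exceptional.

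For (6), note that $\sigma_1^2\le a_1y_0^2+C\sigma_0^2$. For large $w$, the event $\{\sigma_1\ge w,\ |y_0|\le\sqrt w\}$ thus forces $\sigma_0\ge w/C$ and $|\varepsilon_0|\le Cw^{-1/2}$. By Lemma 3.1 and the bound on the density, its probability is at most $Cw^{-1/2}q(w)$. Hence
$$E\big[\langle y_0\rangle^{-\beta/2};\ \sigma_1\ge w\big]\le Cw^{-\beta/4}q(w).$$
Sum over dyadic $w$, using $q(w)\le Cq(2w)$ and $\beta_1<\beta/4$. $\Box$

The exceptional terms arise because, for $p=1$, one small innovation can erase an arbitrarily large past. They have the form $U(H):=Eg_H(\sigma_1)$.

**Lemma 3.6.** Let $p=1$. There is a fixed bounded set $\mathcal J$ in the Schwartz space such that, with $\mathcal U=\sup_{J\in\mathcal J}|U(J)|$,
$$|U(H)|\le C(\mathcal G+\mathcal U)\|H\|_{A,\beta/2}. \tag{7}$$

**Proof.** Put $m_\varepsilon(z)=E(a_1\varepsilon_1^2)^{z/2}$, and let $\kappa_0\in(2,r)$ solve $m_\varepsilon(\kappa_0)=1$. We need the Kesten–Goldie asymptotics with a rate [11, 12]: for some $C_0,\theta_0>0$,
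$$q(w)=C_0w^{-\kappa_0}\big(1+O(w^{-\theta_0})\big),\qquad w\ge1. \tag{8}$$

Here is a proof in our setting. By Minkowski's inequality, $E\sigma_1^t<\infty$ for $t<\kappa_0$. Stationarity gives
$$(1-m_\varepsilon(z))\,E\sigma_1^z=E\big[\sigma_1^z-(\sigma_1^2-1)^{z/2}\big],\qquad 2<\operatorname{Re}z<\kappa_0 .$$
The right side is holomorphic and $O(|z|)$ for $2<\operatorname{Re}z<\kappa_0+1$, and it is positive at $\kappa_0$. Since $G$ has a density, $|m_\varepsilon|<1$ on the line $\operatorname{Re}z=\kappa_0$ except at $\kappa_0$. Also $m_\varepsilon\to0$ at infinity, uniformly on nearby lines. So for small $\theta_0$, the function $E\sigma_1^z$ continues to $\operatorname{Re}z\le\kappa_0+2\theta_0$, with one simple pole and growth $O(|z|)$.

Let $X$ be independent of $\sigma_1$, with a smooth density supported in $[-1,1]$. Mellin inversion and a shift of the contour give
$$P(\sigma_1e^{\epsilon X}\ge w)=C_0w^{-\kappa_0}(1+O(\epsilon))+O(\epsilon^{-1}w^{-\kappa_0-2\theta_0}).$$
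Monotonicity and the choice $\epsilon=w^{-\theta_0}$ yield (8).

For $0<w\le1$, integration by parts gives
$$U(H(w\,\cdot))-w^{\kappa_0}U(H)=g_H(w)-w^{\kappa_0}g_H(1)+\int_w^\infty g_{zH'}(v)\big[q(v/w)-w^{\kappa_0}q(v)I\{v>1\}\big]\frac{dv}v. \tag{9}$$
The bracket is bounded for $v\le1$, and is $O(v^{-\theta_0}q(v))$ for $v>1$ by (8). By (2), the right side is thus at most $C\mathcal Gw^{-\beta_1}\|H\|_{m+3,\beta/2}$ in modulus.

Let $J_\xi(z)$ be the average of $e_\xi(tz/\langle\xi\rangle)$ with respect to a fixed smooth probability density in $t$, supported in $[1/2,1]$. Integration by parts in $t$ shows that $\mathcal J=\{J_\xi\}$ is bounded in the Schwartz space. Averaging (9) with $H=e_\xi$ and $w=t/\langle\xi\rangle$ gives
$$|U(e_\xi)|\le C\langle\xi\rangle^{\kappa_0}\big(\mathcal U+\langle\xi\rangle^{m+4}\mathcal G\big).$$
Next, (9) with $w=1/T$ gives $|U(e_\xi(\cdot/T))|\le CT^{\beta_1}\langle\xi\rangle^{A-2}(\mathcal G+\mathcal U)$. Now (7) follows from Lemma 3.3(iii). $\Box$

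Put $N=N_0+\mathcal U$, where $\mathcal U=0$ if $p\ge2$.

**Corollary 3.1.** $\mathcal D+\mathcal G\le CN$.

**Proof.** Use (5) with $s=1$. By Lemma 3.3 and (4), $|\Delta h_n|\le C_nN+C(R\theta)^n\mathcal D$. By (2), (6) and (7), the sum in (5) is at most $C_n(\mathcal G+\mathcal U)$. A large fixed $n$ therefore gives $\mathcal D\le C(N+\mathcal G)$. Combine this with Lemma 3.4. $\Box$

**Theorem 3.2.** Let $(\mathbf a,G)$ satisfy Conditions 2.1 and 2.2. There is an integer $A=A(\mathbf a,G)$ with the following property. For all $B$ and $\delta'>0$ there is $C$ such that
$$\|\tilde{\mathbf a}-\mathbf a\|+\rho_A(\tilde G,G)\le C|D|_{\delta'}\qquad\text{for all }(\tilde{\mathbf a},\tilde G)\in\mathcal K_B .$$

**Proof.** Take $\delta$ as above, with $4\delta\le\delta'$. Suppose that the assertion fails. Then there is a sequence of competitors along which $|D|_{4\delta}$ is of smaller order than the left side. The left side is bounded, so $|D|_{4\delta}\to0$. By compactness and Theorem 3.1, the sequence converges to $(\mathbf a,G)$.

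After the renormalisation (1), the original left side is at most $C(\mathcal E+\mathcal G)\le CN$, by (2) and Corollary 3.1. Thus
$$N>0,\qquad|D|_{4\delta}=o(N).$$
We shall show that $N=o(N)$ along a subsequence, which is a contradiction.

**Step 1: compactness of the marginal perturbation.** Put $\lambda=\tilde f_1/f_1-1$. Then $\lambda\to0$ uniformly on $[-4\delta,4\delta]$, $|\lambda|_\delta\le2N$, and
$$\tilde f=f\prod_j(1+\lambda(u_j))+D/f^\otimes. \tag{10}$$
We claim that, along a subsequence, $\lambda/N\to\ell$ in $|\cdot|_\delta$, where $\ell$ is $\tau$-Hölder and $\ell(0)=0$. The reason is that the hidden process rarely has one large value between moderate ones.

Put $W=\prod_{i=1}^pV(y_{-i})$ and $F(u)=E[We^{iuy_0}V(y_1)]$. Then $\operatorname{Re}F\ge1/2$ for $|u|\le4\delta$. Integrate (10) against $\check V$ in the variables of times $-p,\dots,-1,1$. This gives
$$F^\circ\lambda=(\tilde F-F)+(F-F^\circ)+e,\qquad|e|_{4\delta}=o(N), \tag{11}$$
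where $F^\circ-F$ is both $O(N)$ and $o(1)$ in $C^1$.

Let $K(\mathbf Y_0)=\int V(\sigma_1x)G(dx)$, and define $\tilde K$ likewise. Then
$$\tilde F(u)-F(u)=\Delta[\tilde KWe^{iuy_0}]+E[(\tilde K-K)We^{iuy_0}].$$
By (2), $|\tilde K-K|\le CN\sigma_1^{\kappa+\beta_1}$. Also $E|W|\sigma_1^r<\infty$, because $\sigma_1\le C(1+|\varepsilon_0|)\langle\mathbf Y_{-1}\rangle$. Since $\kappa+\beta_1+\tau\le r$, the second term is $O(N)$ in $C^\tau$.

The density of $\tilde G$ is bounded, so $|\partial^\alpha\tilde K(Y)|\le C_\alpha\langle Y\rangle^{-1-|\alpha|}$. For $0<\varrho\le1/2$, write $\tilde K=K^\flat+K^\sharp$, where $K^\flat$ is obtained from $\tilde K$ by the multiplier $\zeta(\cdot/\varrho)$. Taylor's formula of order $A+2$ gives
$$|\partial^\alpha K^\sharp(Y)|\le C_\alpha\varrho^{-A'}\langle Y\rangle^{-A-2},\qquad A'=2A+4 .$$
By Corollary 3.1, $\Delta[K^\sharp We^{iuy_0}]$ is therefore $O(\varrho^{-A'}N)$ in $C^1$.

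The function $K^\flat W$ is bounded in $L^2(\mathbb R^{p+1})$, uniformly in $\varrho$. Its spectrum lies in $[-\varrho\delta,\varrho\delta]$ in the variable of time $0$, and in $[-\delta,\delta]$ in the others. Let $\mathsf n(t)$ be the Lebesgue $L^2$ norm of $\lambda$ on $[-t\delta,t\delta]$, and put $I(u)=\Delta[K^\flat We^{iuy_0}]$. The Cauchy–Schwarz inequality and (10) give
$$\|I\|_{L^2[-t\delta,t\delta]}\le C\sqrt\varrho\,\big(N+\mathsf n(t+\varrho)\big),\qquad2\le t<t+\varrho\le4 .$$
Hence, by (11),
$$\mathsf n(t)\le C\varrho^{-A'}N+C\sqrt\varrho\ \mathsf n(t+\varrho).$$
Take $\varrho=\varrho_0(4-t)$, multiply by $(4-t)^{A'}$, and take the supremum over $2\le t<4$. For small $\varrho_0$ the last term is absorbed by the left side. We obtain $\mathsf n(2)\le CN$.

Now take $\varrho=1/2$, so that $|K^\flat|\le C\langle y_0\rangle^{-1}$. For $|u|,|u'|\le\delta$, Plancherel's theorem gives $|I(u)|\le CN$ and
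$$|I(u)-I(u')|\le CN\big\|K^\flat W(e^{iuy_0}-e^{iu'y_0})\big\|_{L^2}\le CN|u-u'|^{1/2}.$$
So, by (11), $\lambda-e/F^\circ$ is $O(N)$ in $C^\tau[-\delta,\delta]$. The Arzelà–Ascoli theorem proves the claim; $\ell(0)=0$ because $\omega$ has an atom at $0$. By (10),
$$(\tilde f-f)/N\to f\sum_j\ell(u_j)\quad\text{in }|\cdot|_\delta. \tag{12}$$

**Step 2: the coefficients and the innovation law.** Pass to a subsequence along which $(\tilde a_i-a_i)/N\to\dot a_i$ for $0\le i\le p$, where $a_0=1$. By (2) and a diagonal argument, we may also assume that $g_k(1)/N\to\dot Gk$ for all $k\in C_c^\infty$. Put $\dot Q(Y)=\sum_{i\ge1}\dot a_iY_i^2$.

We now test on two large blocks, which noise at a single time cannot produce. Let $\varphi,\varphi_0\in C_c^\infty(\mathbb R^p\setminus\{0\})$, with $\varphi_0\ge0$ equal to $1$ on $\{1/2\le Q\le4\}$. Use (3) with $k\in C_c^\infty$ and
$$\chi=\varphi(\mathbf Y_0/L)\,\varphi_0(\mathbf Y_{-p}/L).$$

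Each test function $h$ on the left of (3) is the dilation by $L$ of a function from a bounded subset of $C_c^\infty$. By Lemma 3.3 and (12), for every $l$,
$$\Delta h/N=\sum_j\int\check h(\mathbf u)\,\zeta_0(u_j)\ell(u_j)f(\mathbf u)\,d\mathbf u+O(L^{-l})+o(1).$$
The cutoffs in the other variables have been removed here at a cost of $O(L^{-l})$.

The $j$-th integral is the expectation of the function obtained by applying the multiplier $\zeta_0\ell$ to $h$ in its $j$-th variable. This function is $O(L^{-\tau})$, since $|\ell(u)|\le C|u|^\tau$. It vanishes unless one of $\mathbf Y_0,\mathbf Y_{-p}$ has norm at least $L/C$. By Lemma 3.1, $\limsup|\Delta h|/N\le CL^{-\tau}q(L)$. So (3) yields
$$\Big|\dot Gk\cdot E\chi+\tfrac12E[\varepsilon_1k'(\varepsilon_1)]\,E\Big[\chi\,\frac{\dot a_0+\dot Q(\mathbf Y_0)}{\sigma_1^2}\Big]\Big|\le CL^{-\tau}q(L). \tag{13}$$

Since $0<q(L)\le CL^{-2}$, there are arbitrarily large $L$ with $q(2L)\le q(L)/2$. For these, $E\varphi_0(\mathbf Y_{-p}/L)\ge q(L)/2$.

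Weight the law of the path by $\varphi_0(\mathbf Y_{-p}/L)$ and normalise it. Along a subsequence of these $L$, the law of $\mathbf Y_{-p}/L$ converges to a law on the support of $\varphi_0$. The law of $\mathbf Y_0/L$ then converges to the law $\Pi$ obtained from it by $p$ steps of the recursion with zero intercept. Since $G$ has a density, so does $\Pi$.

Divide (13) by $E\varphi_0(\mathbf Y_{-p}/L)$ and pass to the limit. As $\varphi$ is arbitrary,
$$\dot Gk\cdot Q+\tfrac12E[\varepsilon_1k'(\varepsilon_1)]\,\dot Q=0\qquad\Pi\text{-a.e.}$$
A polynomial that vanishes on a set of positive Lebesgue measure is zero. By (1), $\dot Q(1,\dots,1)=0$, so $\dot Gk=0$ for all $k$. Choosing $k$ with $E[\varepsilon_1k'(\varepsilon_1)]\ne0$ then gives $\dot Q=0$.

Thus $\tilde{\mathbf a}-\mathbf a=o(N)$. By Lemma 3.3(iii) and dominated convergence,
$$\sup\{|g_k(w)|:\ \|k\|_{m+2,\beta/2}\le1\}=o(N)\qquad\text{for each }w>0. \tag{14}$$
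By (2), (6) and (14), every regular term in (5) is $o(N)$.

**Step 3: the exceptional terms, for $p=1$.** We first show that $U(H)=o(N)$ when $\check H\in C_c^\infty$. By (14) and dominated convergence, the right side of (9) is $o(N)$ for each fixed $w$. So we may assume that the spectrum of $H$ lies in $(-\delta,\delta)$.

Put $V_L=V(y_0/L)$ and $\tilde K_H(y_0)=\int H(\tilde\sigma_1x)\tilde G(dx)$. Conditioning on $y_0$, and using $E|1-V_L|\le C/L$, we get
$$U(H)=E[V_L\,g_H(\sigma_1)]+\Delta[(1-V_L)H(y_1)]-\Delta[(1-V_L)\tilde K_H]+O(N/L).$$
The first term is $o(N)$ by (2) and (14). The second equals
$$\iint\check V(v)\check H(u)\big\{(\tilde f-f)(0,u)-(\tilde f-f)(v/L,u)\big\}\,du\,dv,$$
which is $O(NL^{-\tau})+o(N)$ by (12). The third is $O(NL^{\beta-1})$, because $|\tilde K_H^{(j)}(y)|\le C_j\langle y\rangle^{-1-j}$ implies $[(1-V_L)\tilde K_H]\le CL^{\beta-1}$. Letting $L\to\infty$ gives $U(H)=o(N)$.

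By (7) and density, this extends to all Schwartz functions. By (7) and Lemma 3.3(iii), using the bounds on $U(e_\xi(\cdot/T))$ from Lemma 3.6 as a majorant, it holds uniformly over $\|H\|_{A,\beta/2}\le1$. So $\mathcal U=o(N)$, and every exceptional term in (5) is $o(N)$.

**Step 4: the scale.** Apply Lemma 3.5 with $s=\tilde a_0^{1/2}$. By Corollary 3.1, $|\Gamma h|\le CN[h]$. By (12), the characteristic function of $\Gamma/N$ converges in $|\cdot|_\delta$ to
$$\Psi(\mathbf u)=f(\mathbf u)\sum_j\ell(u_j)-\tfrac12\dot a_0\,\mathbf u\cdot\nabla f(\mathbf u),\qquad|\Psi(\mathbf u)|\le C|\mathbf u|^\tau .$$

Fix a Schwartz function $h$ on $\mathbb R^d$. By Steps 2 and 3, $\Gamma h=\Gamma h_n+o(N)$ for each $n$. By (4) and Lemma 3.3,
$$[h_n-Sh_n]\le C(R\theta)^n,\qquad|\check h_n(\mathbf u)|\le CR^n\min(1,\theta^n/|\mathbf u|)\prod_i|u_i|^{\beta/d-1}.$$
Also $\Gamma Sh_n/N=\int\check h_n\zeta\Psi+o(1)$, with $\Psi$ restricted to $p$ variables. Therefore
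$$\limsup|\Gamma h|/N\le C(R\theta^\tau)^n\qquad\text{for all }n\ge d,$$
and so $\Gamma h=o(N)$.

Taking $h$ with spectrum in $(-\delta,\delta)^d$, we conclude that $\Psi=0$ on this cube. On a coordinate axis this says that $\ell(u)=\frac12\dot a_0\,uf_1'(u)/f_1(u)$. Substituting back gives
$$\dot a_0\ \mathbf u\cdot\nabla\log(f/f^\otimes)=0 .$$
If $\dot a_0\ne0$, then $f=f^\otimes$ near the origin. This contradicts Theorem 3.1 for the competitor $(0,G)$. Hence $\dot a_0=0$ and $\ell=0$.

We have shown that $\mathcal E$, $|\tilde f-f|_\delta$ and $\mathcal U$ are all $o(N)$. Their sum is $N$, which is the required contradiction. $\Box$

**Remark.** The constant in Theorem 3.2 is not explicit, and we give neither a limit law for $\hat{\mathbf a}_n$ nor an efficient algorithm to compute it. For $1/2\le\gamma_0<1$ we have proved uniform consistency, and the rate $n^{-1/2}$ for each outlier law separately. Whether the rate is also uniform in that range remains open.
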